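# Felzenszwalb–Huttenlocher Segmentation in Linear Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Felzenszwalb and Huttenlocher showed that a greedy procedure finds, in $O(m\log m)$ time, a segmentation of a graph with $n$ vertices and $m$ edges that is neither too fine nor too coarse. We compute exactly the same segmentation in $O(n+m)$ expected time, for every graph with non-negative real weights. The result holds for their threshold $\tau(C)=k/|C|$ and for a wider class of polynomially bounded thresholds, on a real RAM that can round numbers to integers of $O(\log n)$ bits. On image grids and planar graphs the linear bound is deterministic. On general graphs our deterministic bound has an additional inverse Ackermann factor. Rounding is necessary: an algebraic computation tree needs $\Omega(n\log n)$ steps to find any segmentation that is neither too fine nor too coarse, even for an image with two rows.

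**Keywords:** image segmentation, clustering, graph algorithm, linear time, lower bound.

## 1 Introduction

Segmentation is often the first step in processing an image, so its cost matters as much as the guarantees on its output. The method of Felzenszwalb and Huttenlocher [5] addresses both concerns. It scans the edges of a graph in order of weight, and joins two components when the edge between them is light relative to the variation inside each. Their main result is that this takes $O(m\log m)$ time and produces a segmentation that is neither too fine nor too coarse.

Our goal is to obtain the identical segmentation in linear time. Two costs have to be removed.

1. *Sorting.* Each decision depends on the sizes and internal differences produced by all lighter edges.
2. *Maintaining the components.* Even when the edges arrive sorted, the disjoint-set forest contributes an inverse Ackermann factor.

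A small example shows why a fast minimum spanning tree algorithm does not suffice. Take $\tau(C)=1/|C|$ and a cycle on four vertices, with $w(pq)=0$, $w(pu)=0.6$, $w(qv)=0.7$, and $w(uv)$ equal to either $0.8$ or $1.1$. The component $\{p,q\}$ accepts no edge heavier than $0.5$. Thus $u$ and $v$ are joined in the first case and stay apart in the second, although the weighted minimum spanning tree is the same. A component that stops growing in effect leaves the graph, and this changes which edges matter later.

We avoid sorting by observing that a component which has just grown remains able to grow for a further $\tau(C)$ units of weight. Consequently, all edges in a narrow interval of weights can be processed exactly by one graph search. We avoid the second cost by tracking only the components that contain a vertex from a sparse set of *seeds*. Any other component is reconstructed when a tracked component first reaches it, by a search that needs no disjoint-set structure. This is fast provided that every large component contains a seed.

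Our upper bounds hold on a real RAM with rounding, for the *admissible* thresholds of Definition 2, which include $k/|C|$ for every $k>0$. The main result, Theorem 3, is an algorithm that is always correct and takes $O(n+m)$ expected time on every graph. The same theorem gives a deterministic bound of $O((n+m)\,\alpha(n+m,n))$.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 presents the algorithm and proves the main result. Sections 5 and 6 give deterministic linear bounds for the two kinds of graph used in [5], the second for $\tau(C)=k/|C|$ with $k$ at most polylogarithmic in $n$. The Appendix proves the lower bound for algorithms without rounding.

## 2 Related Work

The running time in [5] is that of sorting, plus $O(m\alpha(m))$. The best earlier bounds we know for computing the same output come from substituting faster routines for these two parts. One-word integers can be sorted in $O(m\log\log m)$ deterministic time [11] or $O(m\sqrt{\log\log m})$ expected time [13], and in linear time for certain word sizes. Han [12] sorts reals in $O(m\sqrt{\log m})$ time using operations on very long integers.

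Set union takes linear time when the tree of unions is known beforehand [6], which is not the case here. Gustedt [10] gave linear-time set union for planar graphs and grids. On those graphs a linear bound was therefore already available *after* sorting. We know of no earlier linear bound for grids with real weights, or for general graphs even with sorted weights.

Minimum spanning trees can be found in linear expected time [14]. A deterministic linear bound follows from recent work of Khanna, Putterman and Song (see [7, Lemma 3.3]). As the example above shows, the tree does not determine our output. Other work changes the segmentation criterion, to obtain a hierarchy [9], a statistical interpretation [1], or a rule that depends only on a spanning tree [20]. We keep the criterion unchanged.

Several of our tools are borrowed. Buckets whose contents need not be ordered appear in Gonzalez's maximum gap algorithm (see [16]) and in Thorup's shortest path algorithm [18]. Our local search follows the recursive flooding of Salembier, Oliveras and Garrido [17], with bit masks as in Nistér and Stewénius [15]. Random sampling to meet all large sets of a fixed family is standard (e.g., [19]). Our deterministic seeds resemble the decompositions in [10], and our lower bound adapts the uniform gap argument (see [16]). What we add is an exact treatment of components that stop growing inside an unsorted bucket, and the use of seeds to combine local flooding with a global sweep.

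## 3 The Segmentation Problem

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices, $m$ edges and weights $w(e)\ge0$. A segmentation is a partition of $V$ into connected sets. For a connected set $C$, let $Int(C)$ be the least $\theta\ge 0$ such that the edges inside $C$ of weight at most $\theta$ connect $C$. Given a threshold function $\tau$, we call
$$d(C)=Int(C)+\tau(C)$$
the *deadline* of $C$. The following restates the definitions of [5].

**Definition 1** *A segmentation is* too fine *if some edge $e$ joins two of its sets $C_1\neq C_2$ and has $w(e)\le\min(d(C_1),d(C_2))$. It is* too coarse *if it has a proper refinement that is not too fine.*

The *greedy procedure* starts from singletons and considers the edges by non-decreasing weight. It merges the distinct components $C_1,C_2$ at the ends of $e$ whenever $w(e)\le\min(d(C_1),d(C_2))$. Let $S$ be its output. We use two facts from [5, Section 4], both valid for every non-negative $\tau$.

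- $S$ is neither too fine nor too coarse, and does not depend on how ties are ordered.
- A component formed by a merge along $e$ has $Int$ equal to $w(e)$.

**Definition 2** *Fix an integer $c\ge1$. A threshold is* admissible*, with a scale $k>0$ given in the input, if*
$$k|C|^{-c}\le\tau(C)\le k|C|^{c}\quad\text{for all nonempty } C,$$
*and $\tau(C)$ can be evaluated in constant time from $|C|$ and a fixed number of sums over $C$ of given vertex attributes.*

From now on $\tau$ is admissible, and constants may depend on $c$.

Our machine performs exact arithmetic and comparisons on reals, and the usual operations on words of $O(\log n)$ bits. It can take the floor of a real between $0$ and $n^{O(1)}$, and a randomized algorithm can draw a random word. Each operation has unit cost. If $\tau(C)=k/|C|$ and the weights and $k$ are one-word integers, every number we use is a ratio of integers of $O(1)$ words. In that case our upper bounds also hold on the ordinary word RAM.

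### 3.1 Clusters and Live Edges

Fix a run of the greedy procedure. We reserve the word *region* for the members of $S$. For $0\le t\le\infty$, a *$t$-cluster* is a component that is present once all edges lighter than $t$ have been considered. Thus the $0$-clusters are the singletons and the $\infty$-clusters are the regions. A *cluster* is a $t$-cluster for some $t$. There are fewer than $2n$ clusters.

A vertex or cluster is *alive at $t$* if the region containing it has deadline at least $t$. An edge $e$ is *live* if both of its ends are alive at $w(e)$. These notions are used only in the analysis.

**Lemma 1** *Let $X$ be a $t$-cluster.*

*(a) The $t$-clusters are the connected components of the graph of live edges lighter than $t$. In particular, no live edge leaves a region.*

*(b) If $X$ is not a region, then some live edge leaving $X$ has weight in $[t,d(X)]$.*

*(c) $X$ is alive at $t$ if and only if $d(X)\ge t$.*

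*(d) $d(X)\le k|X|^{c+1}$. If $\tau(C)=k/|C|$, then $d(X)\le k(1+\ln|X|)$.*

*Proof.* An edge $e$ that causes a merge lies in a region $R$ with $d(R)\ge Int(R)\ge w(e)$, so it is live. If instead $e$ joins distinct components and is rejected, one of them has deadline below $w(e)$. That component never merges again, so it is a region and $e$ is not live. This proves (a).

For (b), take the edge that causes the next merge of $X$. Part (c) is immediate when $X$ is a region. Otherwise both of its statements are true by (b).

For (d), a singleton has deadline at most $k$. If a component $C$ is formed by merging $A$ with another component, then $d(C)\le d(A)+\tau(C)$ and $|A|<|C|$. By induction $d(C)\le k\sum_{i\le|C|}i^c$ in general, and $d(C)\le k\sum_{i\le|C|}1/i$ for the threshold $k/|C|$. ∎

## 4 The Algorithm and Its Analysis

We represent each edge by two opposite *arcs*. The *record* of a cluster holds its size, its value of $Int$, its attribute sums and a linked list of its vertices. We maintain a set $U$ of unvisited vertices, which only shrinks. To *retire* a region is to output it and mark its vertices. Any subroutine may *abort*, which stops the whole computation.

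The first subroutine processes a window $[a,b)$ of weights without sorting it. For an $a$-cluster $Y$, let $H(Y)$ be the list of all arcs with tail in $Y$ and weight in $[a,b)$. The subroutine receives a size bound $s$ with $b-a\le ks^{-c}$, some clusters called *roots*, and a procedure called the *supplier*. We require the following.

**(A1)** $U$ is a union of $a$-clusters. The roots are distinct unretired $a$-clusters outside $U$, given with their records and lists $H$.

**(A2)** Let $P$ be the union of the roots and the initial set $U$. No live edge with weight in $[a,b)$ leaves $P$.

**(A3)** Given $z\in U$, the supplier, unless it aborts, removes from $U$ the $a$-cluster of $z$ and possibly other $a$-clusters. It may hand over the cluster of $z$, with its record and list $H$. Every removed cluster that is not handed over is a region with deadline below $a$, and is retired.

The roots and the clusters handed over are the *nodes* of the call. When $Y$ becomes a node, we stamp each arc of $H(Y)$ with $Y$ and an identifier of the call. For such an arc $h$, the operation $Far(h)$ first calls the supplier on the head of $h$ if that vertex is in $U$. It then returns the node containing the head, if there is one. That node is read from the stamp on the opposite arc.

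A node $Y$ is *tested* as follows, and the answer is stored for reuse. If $d(Y)\ge b$, then $Y$ passes. Otherwise go through the arcs $h\in H(Y)$ with $w(h)\le d(Y)$. Whenever $Y'=Far(h)$ is a node other than $Y$:

- if $w(h)\le d(Y')$, then $Y$ passes;
- if $w(h)>d(Y')$, test $Y'$, and let $Y$ pass if $Y'$ does.

The test stops as soon as $Y$ passes, and $Y$ fails if the arcs run out. Deadlines strictly decrease along nested tests, so the recursion is well defined.

**Algorithm 1** *Advancing through a window.*

1. Test every root. For every node $Y$ that passes, including those found along the way, and for every $h\in H(Y)$, compute $Far(h)$ and test it if it is a node.
2. Retire the nodes that failed. Form the multigraph whose vertices are the passing nodes and whose edges are the edges with weight in $[a,b)$ between distinct passing nodes. For each connected component, take the union of its nodes. Call these sets $Q_1,\dots,Q_r$.
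3. Abort if some $|Q_i|>s$. Otherwise return the $Q_i$ with their records. If $Q_i$ contains several nodes, set $Int(Q_i)$ to the least $\theta$ for which the multigraph edges of weight at most $\theta$ connect those nodes.

**Lemma 2** *Assume (A1)–(A3), and that the supplier does not abort.*

*(a) Every node is tested, and every $Q_i$ contains a root.*

*(b) Every failed node is a region with deadline below $b$.*

*(c) If Step 3 aborts, some node lies in a $b$-cluster with more than $s$ vertices. Otherwise every $Q_i$ is a $b$-cluster and its record is correct.*

*(d) Apart from supplier calls and retirements, the time is linear in the number of nodes plus the total length of their lists $H$.*

*Proof.* (a) A node $Y'$ that is not a root was created by $Far(h)$, where $h\in H(Y)$ for an earlier node $Y$. If $Y$ passes, Step 1 tests $Y'$. If $Y$ fails, then $Y'$ was created during the test of $Y$, and must itself have been tested and failed. So every node is tested, and every passing node other than a root is adjacent in the multigraph to an earlier passing node. This gives (a).

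(b) If $h\in H(Y)$ is live, then $Far(h)$ is a node. Indeed, the head of $h$ lies in $P$ by (A2). It is alive at $w(h)\ge a$, so the supplier cannot retire it.

We use induction on the order in which tests finish. Suppose that $Y$ fails, so $d(Y)<b$. If $Y$ were not a region, Lemma 1(b) would give a live arc $h$ leaving $Y$ with $a\le w(h)\le d(Y)$. The test examined $h$, so the node $Far(h)$ failed earlier. By induction that node is a region. But a live edge leaves it, contrary to Lemma 1(a).

(c) A live edge lighter than $b$ that leaves a node has weight at least $a$. It therefore joins two nodes, and by (a) and (b) both pass. Hence each $Q_i$ is a union of $b$-clusters. If Step 3 does not abort, the following condition thus holds:

$$\text{every passing node lies in a $b$-cluster with at most $s$ vertices.}\tag{1}$$

We show that (1) makes each $Q_i$ a single $b$-cluster. This also shows that an abort is impossible under (1).

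First suppose that a live edge lighter than $b$ leaves a node $Y$. Then $Y$ passes, and its $b$-cluster $C$ was formed by a merge of weight at least $a$. By (1),
$$d(C)\ge a+ks^{-c}\ge b,$$
so $Y$ is alive at $b$ by Lemma 1(c). If no such edge leaves $Y$, then $Y$ is a $t$-cluster for every $t\in[a,b]$, and Lemma 1(c) applies to $Y$ itself. In either case,

$$\text{a node $Y$ is alive at every $t\in[a,b]$ with $t\le d(Y)$.}\tag{2}$$

Next we show that every passing node $Y$ is alive at $b$, again by the order in which tests finish. If $d(Y)\ge b$, use (2). Otherwise $Y$ passed through an arc $h$ to a node $Y'$. By (2), $Y$ is alive at $w(h)$. So is $Y'$, by (2) if $w(h)\le d(Y')$ and by induction otherwise. Thus $h$ is live, and the preceding paragraph shows that $Y$ is alive at $b$.

It follows that every edge lighter than $b$ between passing nodes is live, so each $Q_i$ is one $b$-cluster. It also follows that no edge lighter than $a$ joins two distinct passing nodes. Each node is internally connected by edges lighter than $a$, so Step 3 computes $Int(Q_i)$ correctly.

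(d) Each list is scanned a constant number of times. The value $\theta$ in Step 3 is a bottleneck spanning tree value, which Camerini's algorithm [3] finds deterministically in time linear in the size of the multigraph component. The rest of the record takes constant time per node. ∎

The second subroutine reconstructs the cluster of an unvisited vertex, provided that the clusters it meets are small. Small clusters have thresholds that are not too small, so a few wide windows suffice. Fix an integer $B\ge1$ and put
$$\Delta=kB^{-c},\qquad W=2B^{2c+1}.$$
Given a *horizon* $T\in[0,W\Delta]$, let $a_i=\min(i\Delta,T)$ for $0\le i\le W$. We keep buckets numbered $0,\dots,W-1$, where bucket $i$ is an unordered list of arcs with weights in $[a_i,a_{i+1})$. Recursive calls share the buckets and the horizon. To *drain* a bucket is to empty it and keep only the arcs whose tails are not retired.

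**Algorithm 2** *$Fetch(z,j)$, for $z\in U$ and $0\le j\le W$.*

1. Remove $z$ from $U$ and set $X=\{z\}$. Put each arc out of $z$ that is lighter than $T$ in its bucket.
2. While some bucket with index below $j$ is nonempty, drain the first such bucket, say bucket $i$. If $X$ is not retired, run Algorithm 1 on $[a_i,a_{i+1})$ with $s=B$, with $X$ as the only root, and with the kept arcs as $H(X)$. If it returns a set, replace $X$ by that set.

   The supplier for this call, given $z'$, runs $Fetch(z',i)$ and drains bucket $i$. It hands over the returned cluster with the kept arcs, unless that cluster is retired.
3. Return $X$.

**Lemma 3** *Suppose that $U$ is a union of $a_j$-clusters and that the buckets below $j$ are empty. If $Fetch(z,j)$ aborts, then the initial set $U$ contains a cluster with more than $B$ vertices. Otherwise the following hold.*

*(a) It returns the $a_j$-cluster $X$ of $z$ with its record, and $|X|\le B$.*

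*(b) The vertices removed from $U$ are those of $X$ and of the sets retired during the call. Each retired set, which may be $X$ itself, is a region with deadline below $a_j$.*

*(c) The buckets below $j$ end up empty. Every other bucket gains exactly the arcs in its range whose tails were removed, and loses none.*

*Proof.* We use induction on $j$. Let $U_0$ be the initial set $U$. Let $\ell$ be one more than the last index handled by the loop, with $\ell=0$ at the start. We claim that (a)–(c) hold with $\ell$ in place of $j$ before each iteration. This is clear after Step 1.

Suppose the loop chooses $i$, so $\ell\le i<j$. No arc out of $X$ has weight in $[a_\ell,a_i)$, so $X$ is an $a_i$-cluster. If $X$ is retired, it is a region, and draining the bucket establishes the claim for $i+1$.

Otherwise the kept arcs are exactly $H(X)$. The set $U\cup X$ is $U_0$ with some regions removed, so it is a union of $a_j$-clusters. Since $a_{i+1}\le a_j$, this gives (A1) and (A2). At the first supplier call, buckets $0,\dots,i$ are empty and $U$ is a union of $a_i$-clusters. By the induction hypothesis the supplier satisfies (A3), and it restores both conditions for its next call. Lemma 2 therefore applies.

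An abort in the supplier gives a large cluster in $U_0$ by induction. An abort in Step 3 of Algorithm 1 gives one by Lemma 2(c), because $U_0$ is a union of $a_{i+1}$-clusters. If there is no abort, every node is either retired with deadline below $a_{i+1}$ or belongs to a returned set. Each returned set contains the root. So either $X$ is retired and nothing is returned, or the only returned set is the $a_{i+1}$-cluster of $z$, of size at most $B$. The statement about buckets follows from part (c) for the recursive calls. This establishes the claim for $i+1$.

When the loop ends, no arc with a removed tail has weight in $[a_\ell,a_j)$. The claim for $\ell$ then gives (a)–(c) for $j$. ∎

We can now give the whole algorithm.

**Algorithm 3** *Segmentation with seeds.*

The input is $G$, an admissible threshold, a set $Z\subseteq V$ of seeds, and an integer $B\ge1$.

0. Delete the edges heavier than $kn^{c+1}$. Let $\delta=kn^{-c}$, and radix sort the remaining edges by the integer $\lfloor w(e)/\delta\rfloor$.
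1. Set $U=V\setminus Z$. Make each seed a *tracked* cluster.
2. For each window $[a,b)=[i\delta,(i+1)\delta)$ that contains an edge weight, in increasing order, run Algorithm 1 with $s=n$. The roots are the tracked clusters that meet an edge of the window. The returned sets replace the roots as tracked clusters.

   The supplier, given $z$, runs $Fetch(z,W)$ with horizon $\min(a,W\Delta)$. Unless the returned cluster is retired, the supplier builds its list $H$ from the adjacency lists and hands it over.
3. Retire the tracked clusters. While there is a vertex $z\in U$, run $Fetch(z,W)$ with horizon $W\Delta$, and retire the returned cluster if it is not already retired.

**Theorem 1** *Algorithm 3 either aborts or outputs exactly $S$. It aborts only if some cluster with more than $B$ vertices contains no seed.*

*Proof.* By Lemma 1(d), the edges deleted in Step 0 cause no merges. Deleting them changes neither the clusters nor their deadlines.

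We maintain the following invariant before each window $[a,b)$. All buckets are empty, and $V$ is partitioned into retired regions, tracked $a$-clusters that each contain a seed, and the set $U$, which contains no seed. In particular $U$ is a union of $a$-clusters. The invariant holds initially, and windows without edges change no cluster.

Condition (A1) is immediate. Condition (A2) holds because no live edge leaves a retired region, and every tracked cluster that meets an edge of the window is a root.

For (A3), let $T=\min(a,W\Delta)$. The set $U$ is a union of $T$-clusters, so Lemma 3 applies. It yields the $T$-cluster $X$ of $z$ and leaves the buckets empty. If $T=a$, this is what (A3) requires. If $T=W\Delta$, then Lemma 1(d) gives
$$d(X)\le kB^{c+1}<W\Delta.\tag{3}$$
By Lemma 1(b), $X$ is then a region, and so it is also an $a$-cluster.

Lemma 2 now restores the invariant at $b$. The tracked clusters that were not roots meet no edge of the window, so they are $b$-clusters too.

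After the last window, the tracked clusters are regions and $U$ is a union of regions. Lemma 3 and (3) show that Step 3 outputs the remaining regions.

Finally, the size check cannot fail when $s=n$. Any abort thus occurs inside $Fetch$, and by Lemma 3 it implies a cluster in $V\setminus Z$ with more than $B$ vertices. ∎

### 4.1 Implementation and Running Time

**Theorem 2** *If $B\le(\log n)^{O(1)}$, Algorithm 3 can be implemented in $O(n+m+|Z|\log n)$ worst-case time. It can also be implemented in $O((n+m)\,\alpha(n+m,n))$ worst-case time. Both versions use $O(n+m)$ space.*

*Proof.* The keys in Step 0 are at most $n^{2c+1}$, so radix sorting in base $n$ takes $O(n+m)$ time.

To find the first nonempty bucket, we keep a tree of bit masks over the buckets, with fan-out $\max(2,\lfloor\frac12\log_2n\rfloor)$. Each bit records whether a subtree contains a nonempty bucket. Since $W$ is polylogarithmic, the tree has constant height. A table of size $O(\sqrt n)$ gives the lowest set bit of a mask. After $O(n)$ initialization, each update or search takes constant time.

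Each call of $Fetch$ removes a vertex from $U$, so there are at most $n$ calls, and at most $n$ nodes that are not roots. An arc enters a bucket only when its tail leaves $U$. Each iteration in Algorithm 2 removes at least one arc from a bucket, so there are at most $2m$ iterations, each with at most one root. Each root in Step 2 of Algorithm 3 can be charged to an arc of its window.

An arc occurs in at most one list $H$ obtained from a bucket, and in at most one list built in Step 2 of Algorithm 3. By Lemma 2(d), all calls of Algorithm 1 together therefore cost $O(n+m)$. Each vertex is retired once. Its adjacency list is scanned once by $Fetch$, at most, and at most once by the supplier of Algorithm 3.

It remains to form the roots and their lists in Step 2 of Algorithm 3. For each arc of the window, we must find the tracked cluster containing its tail, if the tail is neither unvisited nor retired. Every vertex of a tracked cluster stores a pointer to a seed of that cluster. The pointer is set once, when the vertex first joins a tracked cluster. A disjoint-set structure on the seeds alone then suffices, with $O(m)$ finds and at most $|Z|$ unions.

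If each seed stores the name of its set, and each union renames the smaller set, these operations cost $O(m+|Z|\log n)$. Union by rank with path compression gives the second bound (cf. [4]). ∎

**Theorem 3** *For every graph with non-negative real weights and every admissible threshold, the segmentation $S$, which is neither too fine nor too coarse, can be computed in the model of Section 3*

*(a) by a randomized algorithm that is always correct and takes $O(n+m)$ time, both in expectation and with probability $1-n^{-\Omega(\log n)}$;*

*(b) deterministically in $O((n+m)\,\alpha(n+m,n))$ time.*

*Proof.* Let $L$ be the power of two with $\log_2n\le L<2\log_2n$. Make each vertex a seed independently with probability $1/L$, and take $B=L^3$.

The clusters are determined by the input and do not depend on the seeds. There are fewer than $2n$ of them, so by Theorem 1 the probability of an abort is at most
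$$2n(1-1/L)^{B}\le 2ne^{-L^2}.$$
By Chernoff's bound, $|Z|>2n/L$ has probability at most $e^{-n/(3L)}$. In either event, discard any output and run the greedy procedure, at cost $O(n+m\log n)$. Otherwise Theorems 1 and 2 give $S$ in $O(n+m)$ time. This proves (a).

For (b), take $Z=V$ and $B=1$. There is no abort, and the second bound of Theorem 2 applies. ∎

## 5 Deterministic Results for Grid Graphs

Randomness was used only to find $O(n/\log n)$ seeds that meet every large cluster. In an image they can be placed along evenly spaced lines.

**Theorem 4** *Let $\tau$ be admissible and let $V$ be a box in $\mathbb Z^q$, with $q$ fixed. Suppose we are given a positive integer $\rho\le(\log n)^{O(1)}$ such that the ends of every live edge differ by at most $\rho$ in each coordinate. Then $S$ can be computed deterministically in $O(n+m)$ time.*

*Proof.* Number each coordinate from zero, and let $L=\lceil\log_2 n\rceil$. Make a point a seed if one of its coordinates, taken modulo $\rho L$, is at least $\rho L-\rho$. Each coordinate selects at most a fraction $1/L$ of the points, so $|Z|\le qn/L$.

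Divide the box into cells of side $\rho L$. Two points in different cells, neither of them a seed, differ by more than $\rho$ in some coordinate. By Lemma 1(a), a cluster without seeds therefore lies in one cell. Apply Theorems 1 and 2 with $B=(\rho L)^q$. ∎

Taking $\rho=1$ gives deterministic $O(n)$ time for the 8-connected grid with arbitrary non-negative real weights, in place of the $O(n\log n)$ bound of [5]. The same holds for volumes and video with any fixed neighborhood.

Planar graphs can be treated similarly. Goodrich's separator decomposition [8] finds in linear time, for any $r$, a set of $O(n/\sqrt r)$ vertices whose removal leaves components with $O(r)$ vertices. Use this set as $Z$, with $r=L^2$ and $B=O(L^2)$. Theorems 1 and 2 then give deterministic $O(n)$ time for every admissible threshold.

## 6 Deterministic Results for Nearest Neighbor Graphs

The second construction in [5] represents a pixel by its position and color. It joins each pixel to a fixed number of nearest neighbors in this five-dimensional space, and weights edges by Euclidean distance. Once the graph is built, Theorem 3 segments it in $O(n)$ expected time. Its edges may be long in the image plane, but for moderate $k$ the live ones are short.

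**Theorem 5** *Let $V$ be the pixels of a rectangular image, and let each edge weigh at least the Euclidean distance between the positions of its ends. If $\tau(C)=k/|C|$ with $0<k\le(\log n)^{O(1)}$, then $S$ can be computed from the graph deterministically in $O(n+m)$ time.*

*Proof.* By Lemma 1(d), a live edge has weight at most $k(1+\ln n)$. Apply Theorem 4 with $\rho=\lceil k(1+\lceil\log_2n\rceil)\rceil$. ∎

This covers every fixed value of $k$. The time to find the nearest neighbors is not included.

## 7 Summary and Conclusions

For admissible thresholds, including the standard $k/|C|$, the segmentation of Felzenszwalb and Huttenlocher can be computed exactly in linear expected time on a real RAM with rounding. Positive thresholds let us process nearby weights together, and seeds confine set union to a small fraction of the vertices. The seeds can be chosen deterministically for grids, for planar graphs, and for the graphs of Theorem 5.

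We have not obtained a deterministic linear bound for all graphs. Our bounds also do not cover every non-negative threshold, as the analysis in [5] does. They are asymptotic, and we make no claim about speed in practice.

## Appendix: A Lower Bound Without Rounding

An algebraic computation tree may apply arithmetic operations and square roots to reals and branch on signs, but it may not round. We consider trees whose leaves are labeled by segmentations. In this model the $O(n\log n)$ bound of [5] for grids is optimal, even if the output need not be $S$.

**Theorem 6** *Let $\tau(C)=1/|C|$. Consider images with two rows and $n=4p$ real intensities, with the 8-connected grid weighted by absolute intensity differences. An algebraic computation tree that always outputs a segmentation that is neither too fine nor too coarse has depth $\Omega(n\log n)$. Every probability distribution over such trees takes $\Omega(n\log n)$ expected steps on some image.*

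*Proof.* Put
$$t_i=\sum_{j=1}^{i}\frac1{2p+j-1},$$
so that $t_p\le1/2$. Give all $2p$ pixels of the top row intensity $0$. The bottom row alternates between *probes*, with intensities $x_1,\dots,x_p$, and *walls*, with intensity $2$. Fix $x_p=t_p$, and let the other $x_i$ vary in $[0,t_p]$.

Let $y_1\le\dots\le y_p$ be the sorted probe intensities, and let $y_0=0$. Consider the condition
$$y_i-y_{i-1}\le\frac1{2p+i-1}\qquad(1\le i\le p).\tag{4}$$
Both sides sum to $t_p$. Hence (4) holds exactly when $(x_1,\dots,x_{p-1})$ is a permutation of $(t_1,\dots,t_{p-1})$.

The greedy procedure first joins the top row. It then adds probes in increasing order until the first violation of (4). A wall never merges, since its deadline is $1$ and its edges weigh at least $3/2$. All regions of $S$ other than that of the top row are therefore singletons.

Now let $S'$ be any segmentation that is neither too fine nor too coarse. No edge of weight zero joins two of its sets, so the top row lies in one set $R$. We claim that $R$ contains every probe if and only if (4) holds.

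If $R$ contains every probe and (4) fails, then $S$ is a proper refinement of $S'$ that is not too fine. This is impossible.

Conversely, suppose that some probe lies outside $R$. For any such probe, with intensity $x$, the set containing it is a singleton or contains a wall. That set has deadline at least $1>x$. Since $S'$ is not too fine, $d(R)<x$. It follows that $R$ contains no wall, and that its probes have smaller intensities than all those outside. If it has $i-1$ probes, then
$$y_{i-1}+\frac1{2p+i-1}=d(R)<y_i,$$
so (4) fails. This proves the claim.

Ben-Or's theorem [2] implies that a finite subset of $\mathbb R^{p-1}$ recognized by an algebraic computation tree of depth $h$ has at most $2^{O(h+p)}$ points. Take a correct segmentation tree and precede it with $O(p)$ steps that reject inputs outside $[0,t_p]^{p-1}$. Accept if it finishes within $h$ steps and places every probe with the top row, and reject otherwise. By the claim, the accepted inputs are exactly the permutations on which it finishes within $h$ steps. There are thus at most $2^{O(h+p)}$ of them.

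For $h=\varepsilon p\log p$, with $\varepsilon>0$ small and $p$ large, this is less than half of $(p-1)!$. Every correct tree therefore takes $\Omega(p\log p)$ steps on average over the permutations. Averaging also over a distribution of trees gives the second statement. ∎

## References

[1] M. Baltaxe, P. Meer and M. Lindenbaum. Local variation as a statistical hypothesis test. arXiv:1504.06507, 2015.

[2] M. Ben-Or. Lower bounds for algebraic computation trees. *Proc. ACM Symposium on Theory of Computing*, pages 80-86, 1983.

[3] P.M. Camerini. The min-max spanning tree problem and some extensions. *Information Processing Letters*, vol 7, pages 10-14, 1978.

[4] T.H. Cormen, C.E. Leiserson and R.L. Rivest. *Introduction to Algorithms*. MIT Press, 1990.

[5] P.F. Felzenszwalb and D.P. Huttenlocher. Efficient graph-based image segmentation. *International Journal of Computer Vision*, vol 59, pages 167-181, 2004.

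[6] H.N. Gabow and R.E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *Journal of Computer and System Sciences*, vol 30, pages 209-221, 1985.

[7] I. Gholami, M. Hajiaghayi and D. Mittal. Linear minimum cut and near-linear single-source shortest paths. arXiv:2611.34911, 2026.

[8] M.T. Goodrich. Planar separators and parallel polygon triangulation. *Journal of Computer and System Sciences*, vol 51, pages 374-389, 1995.

[9] S.J.F. Guimarães, J. Cousty, Y. Kenmochi and L. Najman. An efficient hierarchical graph based image segmentation. arXiv:1206.2807, 2012.

[10] J. Gustedt. Efficient union-find for planar graphs and other sparse graph classes. *Theoretical Computer Science*, vol 203, pages 123-141, 1998.

[11] Y. Han. Deterministic sorting in $O(n\log\log n)$ time and linear space. *Journal of Algorithms*, vol 50, pages 96-105, 2004.

[12] Y. Han. Sorting real numbers in $O(n\sqrt{\log n})$ time and linear space. arXiv:1801.00776, 2018.

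[13] Y. Han and M. Thorup. Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. *Proc. IEEE Symposium on Foundations of Computer Science*, pages 135-144, 2002.

[14] D.R. Karger, P.N. Klein and R.E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, vol 42, pages 321-328, 1995.

[15] D. Nistér and H. Stewénius. Linear time maximally stable extremal regions. *Proc. European Conference on Computer Vision*, pages 183-196, 2008.

[16] F.P. Preparata and M.I. Shamos. *Computational Geometry: An Introduction*. Springer-Verlag, 1985.

[17] P. Salembier, A. Oliveras and L. Garrido. Antiextensive connected operators for image and sequence processing. *IEEE Transactions on Image Processing*, vol 7, pages 555-570, 1998.

[18] M. Thorup. Undirected single-source shortest paths with positive integer weights in linear time. *Journal of the ACM*, vol 46, pages 362-394, 1999.

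[19] J.D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, vol 20, pages 100-125, 1991.

[20] A. Zlateski and H.S. Seung. Image segmentation by size-dependent single linkage clustering of a watershed basin graph. arXiv:1505.00249, 2015.
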